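\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,left=2.8cm,right=2.8cm,top=2.5cm,bottom=2.2cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}
\title{Sharp quadrature and time-step conditions for a spectral method for the Allen--Cahn equation on spheres}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wu and Yuan proved an effective maximum principle for a quadrature-based spectral scheme of degree $N$ for the Allen--Cahn equation on $\Sp^{d-1}$. They assumed that the Marcinkiewicz--Zygmund constant $\eta$ of the rule is $O(N^{-\varepsilon})$ with $\varepsilon>(d-1)/2$. We find the optimal condition. With their starting value it is $\eta N^{(d-2)/2}\to0$. If the starting value is filtered, using the same samples and the same time stepping, it is $\eta N^{(d-6)/2}\to0$. Thus no decay of $\eta$ is needed for convergent rules on $\Sp^2$, $\Sp^3$ and $\Sp^4$. Under these conditions, and without any quadrature exactness, the discrete energy decreases for all time steps $\tau<\tau_*=0.9357\ldots$, and $\tau_*$ cannot be increased. The previous range was $\tau\le0.86$, with exactness of degree $2N$. We also show that the bound $|u|\le1$ is recovered at large times, up to an error that vanishes as $N\to\infty$, precisely when $\tau\le1$.
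\end{abstract}

\textbf{Keywords:} Allen--Cahn equation, sphere, hyperinterpolation, Marcinkiewicz--Zygmund inequality, effective maximum principle, energy stability

\section{Introduction}

A basic model of phase separation on a closed surface is the Allen--Cahn equation \cite{AC}. On the unit sphere $\Sp^{d-1}\subset\mathbb{R}^d$, $d\ge3$, with surface measure $\omega$, it reads
\begin{equation}\label{eq:AC}
u_t=\nu^2\Delta u-f(u),\qquad u(0,\cdot)=u_0,
\end{equation}
where $\nu>0$, $F(u)=\frac14(u^2-1)^2$ and $f(u)=F'(u)=u^3-u$. Its flow preserves the bound $|u|\le1$ and decreases the energy
\[
\cE(u)=\frac{\nu^2}{2}\|\nabla u\|_2^2+\int F(u)\dd\omega .
\]
This paper determines how inaccurate the quadrature, and how large the time step, may be before a spectral discretization of \eqref{eq:AC} loses these two properties.

\subsection{Motivations}

For the implicit-explicit Euler method with finite differences, Tang and Yang \cite{TY} obtained both properties for time steps $\tau\le1/2$. Spectral truncation does not preserve pointwise bounds; see \cite{WuPos} for a quantitative form of this obstruction. Li \cite{Li} therefore introduced \emph{effective} maximum principles, which tolerate a small overshoot. On the torus he proved $L^\infty$ stability for $\tau<2$ and energy decay for $\tau\le0.86$. Wu and Yuan \cite{WY} carried this theory to spheres and to inexact quadrature, building on \cite{AW,Sloan}. Their paper is the closest to ours, and we know of no stronger results for their scheme. It leaves three questions.

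\medskip\noindent\textbf{Motivation I: Accuracy of the quadrature.}
The $L^\infty$ results \cite[Theorems 3.1--3.3]{WY} require $u_0\in H^s$ with $s>d-1$, and a Marcinkiewicz--Zygmund (MZ) constant $\eta=O(N^{-\varepsilon})$ with $\varepsilon>s_0>(d-1)/2$. The overshoot is then at most of order $\eta N^{s_0}+N^{d-1-s}$. A small $\eta$ is expensive. For random points on $\Sp^2$, the usual sufficient condition $m\gtrsim\eta^{-2}N^2\log N$ on their number $m$ (see \cite{LGM} and \cite[Section 2.1]{WY}) calls for more than $N^4$ points. What decay of $\eta$ is really necessary?

\medskip\noindent\textbf{Motivation II: Energy decay.}
The energy results \cite[Theorems 4.1 and 4.2]{WY} require a rule that is exact to degree $2N$, and they inherit the bound $0.86$ from \cite{Li}. Is exactness needed, and what is the true limit on $\tau$?

\medskip\noindent\textbf{Motivation III: Long times with large steps.}
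For $\tau>1/2$, the analysis in \cite{WY} bounds the solution by a constant larger than $1$ and gives no effective maximum principle. For which $\tau$ does the solution return to the physical range?

\subsection{The spectral scheme}

For real $K\ge0$, let $\PP_K$ be the space of spherical polynomials of degree at most $K$. Let $\cP_K$ be the orthogonal projection onto it, with kernel $G_K$. We identify a quadrature rule with nodes $x_j$ and weights $w_j>0$, $1\le j\le m$, with the measure $\mu$ that has mass $w_j$ at $x_j$. For an integer $N\ge2$, the hyperinterpolation operator \cite{Sloan} is
\[
\cL_Ng(x)=\int G_N(x,y)g(y)\dd\mu(y).
\]
The scheme of \cite{WY} is
\begin{equation}\label{eq:scheme}
\frac{u^{n+1}-u^n}{\tau}=\nu^2\Delta u^{n+1}-\cL_Nf(u^n),\qquad u^n\in\PP_N,
\end{equation}
started from $u^0=\cL_Nu_0$. We consider this start and also the filtered start \eqref{eq:filtered} below.

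For an integer $1\le k\le N$, let $\eta_k$ be the least constant such that
\begin{equation}\label{eq:MZ}
\Big|\int\chi^2\dd(\mu-\omega)\Big|\le\eta_k\|\chi\|_2^2\qquad\text{for all }\chi\in\PP_k .
\end{equation}

\begin{assumption}\label{ass}
{\rm(I)} The rule satisfies $\eta:=\eta_N<1$.

{\rm(II)} For some $s>\max\{0,(d-5)/2\}$, $B\ge1$ and $\beta\ge0$, the starting value $u^0\in\PP_N$ satisfies
\[
\|u^0-\cP_Ku^0\|_2\le B(K^{-s}+\beta)\qquad(1\le K\le N).
\]
\end{assumption}

Part (II) is verified for both starts in Lemma \ref{lem:start}. Put $\Lambda_J=1$ if $d\le4$, $\Lambda_J=1+\log J$ if $d=5$, and $\Lambda_J=J^{(d-5)/2}$ if $d\ge6$. All our estimates are expressed through the number
\begin{equation}\label{eq:delta}
\delta:=\eta N^{(d-6)/2}+\Lambda_N\beta+\min_{J\in\{1,\dots,N\}}\big\{\eta_J+\Lambda_J(J^{-s}+\eta J^{-2})\big\}.
\end{equation}
A sequence of rules, one for each $N$, is called \emph{convergent} if $\int g\dd\mu\to\int g\dd\omega$ for every continuous $g$. This is a standing assumption in \cite{WY}. It implies $\eta_k\to0$ for each fixed $k$, but it does not imply $\eta_N\to0$.

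\subsection{Outline}

Section \ref{sec:prelim} collects the linear estimates. Section \ref{sec:max} proves the effective maximum principle with overshoot $O(\delta)$, and $L^\infty$ stability for $\tau<2$. The resulting conditions on $\eta$ are in Corollary \ref{cor:main}. The smoothing of the implicit step is already used in \cite{Li,WY}. Here we apply it to the accumulated quadrature residual, one frequency band at a time. Section \ref{sec:energy} proves energy decay for $\tau<\tau_*=0.9357\ldots$ and a long-time maximum principle for $\tau\le1$. Its main tool is a pair of nonlinear test functions. Section \ref{sec:sharp} shows by examples that the conditions on $\eta$ and $\tau$ are optimal, and Section \ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

We write $\|\cdot\|_q$ for the norm of $L^q(\omega)$, and
\[
e_K(g)=\|g-\cP_Kg\|_2,\qquad E_K(g)=\inf_{\chi\in\PP_K}\|g-\chi\|_\infty .
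\]
Unless stated otherwise, constants $C,c>0$ depend only on $d,\nu,s,B$. They never depend on $N$, $n$ or the rule. Assumption \ref{ass}(I) is in force throughout.

\subsection{Spherical polynomials and filters}

Fix a smooth $h:[0,\infty)\to[0,1]$ with $h=1$ on $[0,1]$ and $h=0$ on $[4/3,\infty)$. For $K>0$, let $\cV_K$ multiply the spherical harmonics of degree $\ell$ by $h(\ell/K)$. This operator fixes $\PP_K$ and maps into $\PP_{4K/3}$, and $\cV_{1/2}g$ is the mean of $g$. Its kernel $V_K(x,y)$ is a polynomial in $x\cdot y$.

We use the following standard facts; see \cite{DX}. First,
\begin{equation}\label{eq:local}
|V_K(x,y)|\le CK^{d-1}(1+K\vartheta)^{-2d}\qquad(K\ge1/2,\ \vartheta=\arccos(x\cdot y)).
\end{equation}
Hence the $\cV_K$ are uniformly bounded on $L^\infty$, and $\|g-\cV_Kg\|_\infty\le CE_K(g)$. Second, the Nikolskii, Bernstein and Jackson inequalities state that, for $K\ge1/4$, $\chi\in\PP_K$ and smooth $g$,
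\[
\|\chi\|_\infty\le CK^{(d-1)/2}\|\chi\|_2,\qquad \|\Delta\chi\|_\infty\le CK^2\|\chi\|_\infty,\qquad E_K(g)\le CK^{-4}\|\Delta^2g\|_\infty .
\]
Also $E_K(g)=O(K^{-s})$ for $g$ in the H\"older class $C^s$. Third, the norm of $\cP_N$ on $C(\Sp^{d-1})$ is
\begin{equation}\label{eq:leb}
\|G_N(x,\cdot)\|_1\asymp N^{(d-2)/2}.
\end{equation}

\subsection{Quadrature errors and hyperinterpolation}

The operator $\cL_N-I$ is symmetric on $\PP_N$, and \eqref{eq:MZ} bounds its quadratic form. Together with the Cauchy--Schwarz inequality this gives (cf.\ \cite{AW})
\begin{equation}\label{eq:L2}
\|\cL_N\chi-\chi\|_2\le\eta\|\chi\|_2\quad(\chi\in\PP_N),\qquad \|\cL_Ng\|_2\le\sqrt2\,\|g\|_{L^2(\mu)} .
\end{equation}
The next lemma turns \eqref{eq:MZ} into an $L^1$ estimate with the same small factor. Its part (b) is of a known type; see \cite{FM}.

\begin{lemma}\label{lem:quad}
{\rm(a)} If $1\le k\le N$ and $g\in\PP_{3k/2}$, then $|\int g\dd(\mu-\omega)|\le C\eta_k\|g\|_1$.

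{\rm(b)} If $K\ge N$, $g\in\PP_K$ and $1\le q\le3$, then $\int|g|^q\dd\mu\le C(K/N)^{d-1}\|g\|_q^q$.

{\rm(c)} If $\chi\in\PP_{N/2}$, then $\|\cL_N\chi-\chi\|_\infty\le C\eta N^{(d-2)/2}\|\chi\|_\infty$.
\end{lemma}

\begin{proof}
Let $P$ be a polynomial of degree at most $2k$ that is nonnegative on $[-1,1]$. By the Fej\'er--Riesz theorem, $P(t)=P_1(t)^2+(1-t^2)P_2(t)^2$ with $\deg P_1\le k$ and $\deg P_2\le k-1$. On the sphere, $1-(x\cdot y)^2$ is a sum of $d-1$ squares of linear functions of $y$. Thus $y\mapsto P(x\cdot y)$ is a sum of squares of elements of $\PP_k$, and \eqref{eq:MZ} yields
\begin{equation}\label{eq:sos}
\Big|\int P(x\cdot y)\dd(\mu-\omega)(y)\Big|\le\eta_k\int P(x\cdot y)\dd\omega(y).
\end{equation}
With $l=\lceil k/d\rceil$, define a polynomial $H_k$ of degree $d(l-1)<k$ by
\[
H_k(\cos\vartheta)=k^{d-1}\Big(l^{-3}\sum_{j=1}^l\frac{\sin^2(j\vartheta/2)}{\sin^2(\vartheta/2)}\Big)^d .
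\]
On $[0,\pi]$ we have $\sum_{j\le l}\sin^2(j\vartheta/2)\asymp l\min\{1,l^2\vartheta^2\}$. Hence $H_k(\cos\vartheta)\asymp k^{d-1}(1+k\vartheta)^{-2d}$ and $\int H_k(x\cdot y)\dd\omega(y)\le C$.

(a) By \eqref{eq:local}, both $CH_k\pm V_{3k/2}$ are nonnegative polynomials in $x\cdot y$ of degree at most $2k$. Applying \eqref{eq:sos} to each and subtracting gives
\[
\Big|\int V_{3k/2}(x,y)\dd(\mu-\omega)(y)\Big|\le C\eta_k .
\]
Now insert $g(y)=\int V_{3k/2}(x,y)g(x)\dd\omega(x)$.

(b) Since $g=\cV_Kg$, H\"older's inequality and \eqref{eq:local} give
\[
|g(y)|^q\le C\int|V_K(x,y)||g(x)|^q\dd\omega(x)\le C(K/N)^{d-1}\int H_N(x\cdot y)|g(x)|^q\dd\omega(x).
\]
Integrate with respect to $\mu$ and use \eqref{eq:sos} with $P=H_N$.

(c) Apply (a) with $k=N$ to $G_N(x,\cdot)\chi$, and use \eqref{eq:leb}.
\end{proof}

\subsection{The implicit step}

The operator $T=(I-\tau\nu^2\Delta)^{-1}$ has the powers
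\begin{equation}\label{eq:gamma}
T^j=\int_0^\infty\frac{t^{j-1}e^{-t}}{(j-1)!}\,e^{t\tau\nu^2\Delta}\dd t\qquad(j\ge1).
\end{equation}
In particular, $T$ preserves positivity and constants, and it is a contraction on $L^\infty$.

\begin{lemma}\label{lem:T}
Let $K\ge1/2$, and let $g_1,g_2,\dots$ be continuous and orthogonal to $\PP_K$. For $q\in\{2,\infty\}$ and every $\tau>0$,
\[
\tau\sum_{j\ge1}\|T^jg_j\|_q\le CK^{-2}\sup_j\|g_j\|_q .
\]
\end{lemma}

\begin{proof}
We claim that $\|e^{t\Delta}g\|_q\le C(1+K^2t)^{-2}\|g\|_q$ if $g\perp\PP_K$. For $q=2$ this follows from the eigenfunction expansion. For $q=\infty$, recall that the heat semigroup is contractive and bounded analytic, so that $\|\Delta^2e^{t\Delta}g\|_\infty\le Ct^{-2}\|g\|_\infty$. Since $\cV_{3K/4}e^{t\Delta}g=0$, Jackson's inequality gives $\|e^{t\Delta}g\|_\infty\le C(K^2t)^{-2}\|g\|_\infty$, and the claim follows.

The densities in \eqref{eq:gamma} sum to $1$ over $j$. The sum in the lemma is therefore at most $C\tau\int_0^\infty(1+K^2\tau\nu^2t)^{-2}\dd t\,\sup_j\|g_j\|_q$.
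\end{proof}

\subsection{Starting values}

Given $s$, let $L$ be the largest integer in $[1,N/2]$ with $\eta_{2L}\le L^{-s}$. It exists because $\eta_2<1$, and it can be computed from the Gram matrix of the rule. The \emph{filtered start} is
\begin{equation}\label{eq:filtered}
u^0=\cV_L\cL_Nu_0=\sum_{j=1}^mw_ju_0(x_j)V_L(\cdot,x_j).
\end{equation}
This is filtered hyperinterpolation \cite{LGM,SW}. For inexact rules it has also been studied in \cite{WuMult}.

\begin{lemma}\label{lem:start}
The following statements hold with $B$ and $C$ depending only on $d,s,u_0$.

{\rm(a)} Let $u_0\in H^s$ with $s>(d-1)/2$, and let $u^0=\cL_Nu_0$. Then Assumption \ref{ass}{\rm(II)} holds with $\beta=\eta$, and
\[
\|u^0-u_0\|_\infty\le C\big(\eta N^{(d-2)/2}+N^{(d-1)/2-s}\big),\qquad\delta\le C\Lambda_N(\eta+N^{-s}).
\]

{\rm(b)} Let $u_0\in C^s$ with $s>\max\{0,(d-5)/2\}$, and let $u^0$ be given by \eqref{eq:filtered}. Then Assumption \ref{ass}{\rm(II)} holds with $\beta=0$, and $\|u^0-u_0\|_\infty\le CL^{-s}$.
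\end{lemma}

\begin{proof}
(a) We use a dyadic splitting as in \cite{HS}. Put $\chi=\cP_{N/2}u_0$ and $g=u_0-\chi$. Then $g=\sum_{i\ge0}g_i$ with $g_i\in\PP_{2^iN}$ and $\|g_i\|_2\le C(2^iN)^{-s}$. Nikolskii's inequality and Lemma \ref{lem:quad}(b) give
\[
\|g\|_\infty\le CN^{(d-1)/2-s},\qquad\|g\|_2+\|g\|_{L^2(\mu)}\le CN^{-s}.
\]
Write $u^0-u_0=(\cL_N\chi-\chi)+\cL_Ng-g$. By \eqref{eq:L2}, its $L^2$ norm is at most $C(\eta+N^{-s})$, which gives (II). The uniform bound follows from Lemma \ref{lem:quad}(c), \eqref{eq:L2} and Nikolskii's inequality. For the bound on $\delta$, take $J=N$.

(b) Choose $\chi\in\PP_L$ with $\|u_0-\chi\|_\infty\le CL^{-s}$. Then
\[
u^0(x)-\chi(x)=\int V_L(x,\cdot)\chi\dd(\mu-\omega)+\int V_L(x,\cdot)(u_0-\chi)\dd\mu .
\]
By Lemma \ref{lem:quad}(a) and (b), the two terms are $O(\eta_{2L})$ and $O(L^{-s})$. Thus $\|u^0-u_0\|_\infty\le CL^{-s}$. It follows that $e_K(u^0)\le CK^{-s}$ for $K\le2L$, while $e_K(u^0)=0$ for $K>2L$.
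\end{proof}

\section{$L^\infty$ stability and effective maximum principle}\label{sec:max}

In this section and the next, Assumption \ref{ass} holds and $(u^n)$ solves \eqref{eq:scheme}. Put
\[
p(x)=x-\tau f(x),\qquad r^n=\cL_Nf(u^n)-f(u^n).
\]
The scheme becomes
\begin{equation}\label{eq:step}
u^{n+1}=Tp(u^n)-\tau Tr^n .
\end{equation}
Under our hypotheses $\|r^n\|_\infty$ need not be small. We estimate instead the mean $\bar r^n$ of $r^n$ and the accumulated residual
\[
\rho^0=0,\qquad\rho^{n+1}=T\big(\rho^n-\tau(r^n-\bar r^n)\big).
\]

\begin{lemma}[Residual estimate]\label{lem:res}
Let $\tau>0$, and suppose that $\|u^k\|_\infty\le3$ for $0\le k\le n$. Then, with $C$ independent of $\tau$,
\[
|\bar r^n|+\|\rho^{n+1}\|_\infty+\|\tau T(r^n-\bar r^n)\|_\infty+\Big|\int F(u^n)\dd(\mu-\omega)\Big|\le C\delta .
\]
\end{lemma}

\begin{proof}
Let $u$ be one of $u^0,\dots,u^n$, and let $r$ be its residual. For $1\le J\le N$, write
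\[
f(u)=\chi_J+g_J,\qquad\chi_J=f(\cV_{J/8}u)\in\PP_{J/2}.
\]
Then $\|\chi_J\|_\infty\le C$, and $|g_J|\le C|u-\cV_{J/8}u|$ pointwise. Since $u-\cV_{J/8}u\in\PP_N$, it follows from \eqref{eq:MZ} that
\begin{equation}\label{eq:gJ}
\|g_J\|_2+\|g_J\|_{L^2(\mu)}\le Ce_{J/8}(u).
\end{equation}

\emph{Step 1: Spectral tails.} Put $A_K=\max_{k\le n}e_K(u^k)$ and $b_K=K^{-s}+\beta+\eta K^{-2}$. We show that
\begin{equation}\label{eq:tail}
A_K\le Cb_K\qquad(1/8\le K\le N).
\end{equation}
For $1\le K\le N$, \eqref{eq:L2} and \eqref{eq:gJ} give
\[
e_K(\cL_Nf(u))\le\|\cL_N\chi_K-\chi_K\|_2+\|\cL_Ng_K\|_2\le C(\eta+A_{K/8}).
\]
Apply $I-\cP_K$ to $u^k=T^ku^0-\tau\sum_{j=1}^kT^j\cL_Nf(u^{k-j})$ and use Lemma \ref{lem:T}. This yields
\[
A_K\le Cb_K+CK^{-2}A_{K/8}.
\]
Let $X=\sup_{1/8\le K\le N}A_K/b_K$, which is finite. Since $b_{K/8}\le Cb_K$, there is a constant $K_0\ge1$ such that $A_K/b_K\le C+X/2$ for $K\ge K_0$. For $K\le K_0$ we have $A_K/b_K\le CK_0^s$, because $A_K\le C$. Hence $X\le C$.

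\emph{Step 2: Frequency bands.} Let $J\le N$ be a positive integer and $1/2\le K\le J/2$. Then
\[
\cV_Kr(x)=\int V_K(x,\cdot)(\chi_J+g_J)\dd(\mu-\omega).
\]
Lemma \ref{lem:quad}(a) applies to $V_K(x,\cdot)\chi_J\in\PP_{3J/2}$. For the other term, use Cauchy--Schwarz, \eqref{eq:gJ} and \eqref{eq:tail}; the norm of $V_K(x,\cdot)$ is $O(K^{(d-1)/2})$ in both $L^2(\omega)$ and $L^2(\mu)$. We obtain
\begin{equation}\label{eq:band}
\|\cV_Kr\|_\infty\le C\big(\eta_J+K^{(d-1)/2}b_J\big).
\end{equation}
Next, $r=(\cL_N\chi_N-\chi_N)+\cL_Ng_N-g_N$ with $g_N\in\PP_{3N}$. By Lemma \ref{lem:quad}(c), Nikolskii's inequality, \eqref{eq:L2}, \eqref{eq:gJ} and \eqref{eq:tail},
\begin{equation}\label{eq:top}
\|r\|_\infty\le C\big(\eta N^{(d-2)/2}+N^{(d-1)/2}b_N\big).
\end{equation}

\emph{Step 3: Summation.} Let $J$ attain the minimum in \eqref{eq:delta}. Taking $K=1/2$ in \eqref{eq:band} gives $|\bar r|\le C(\eta_J+b_J)\le C\delta$. The same argument, with $F(\cV_{J/8}u)\in\PP_{2J/3}$ in place of $\chi_J$, bounds the quadrature error of $F(u)$.

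Let $K_*\in(N/4,N/2]$ be a power of $2$, and decompose
\[
r-\bar r=\sum_{K=1,2,4,\dots,K_*}(\cV_K-\cV_{K/2})r+(I-\cV_{K_*})r .
\]
The term with index $K$ is orthogonal to $\PP_{K/2}$, and the last term is orthogonal to $\PP_{K_*}$. Insert this into $\rho^{n+1}=-\tau\sum_{j=1}^{n+1}T^j(r^{n+1-j}-\bar r^{n+1-j})$ and apply Lemma \ref{lem:T} to each band. For $K\le J/2$ use \eqref{eq:band}. For $K>J/2$ use \eqref{eq:band} with $N$ in place of $J$. For the last term use \eqref{eq:top}. The result is
\[
\|\rho^{n+1}\|_\infty\le C\big(\eta_J+\Lambda_Jb_J\big)+C\big(\eta J^{-2}+\Lambda_Nb_N\big)+C\big(\eta N^{(d-6)/2}+N^{(d-5)/2}b_N\big).
\]
The same bound holds for $\|\tau T(r^n-\bar r^n)\|_\infty$. Finally,
\[
N^{(d-5)/2}\le\Lambda_N,\qquad\Lambda_NN^{-2}\le CN^{(d-6)/2},\qquad\Lambda_NN^{-s}\le C\Lambda_JJ^{-s},
\]
the last by the condition on $s$. So the bound is at most $C\delta$.
\end{proof}

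For $\tau<2$, and under the hypothesis of the lemma, \eqref{eq:step} now gives
\begin{equation}\label{eq:onestep}
\|u^{n+1}-Tp(u^n)\|_\infty\le C\delta .
\end{equation}

\subsection{The case of $0<\tau\le1/2$}

\begin{theorem}[Effective maximum principle for $0<\tau\le1/2$]\label{thm:max}
There are $\delta_0,C>0$, depending only on $d,\nu,s,B$, with the following property. Let $0<\tau\le1/2$, $\theta=1-2\tau$ and $0\le\alpha_0\le1$. If $\|u^0\|_\infty\le1+\alpha_0$ and $\delta\le\delta_0$, then
\[
\|u^n\|_\infty\le1+\theta^n\alpha_0+C\delta\qquad\text{for all }n\ge0 .
\]
\end{theorem}

\begin{proof}
The function $p$ is odd, and it is concave on $[0,2]$. On that interval it therefore satisfies
\[
-1\le\min\{0,2-6\tau\}\le p(x)\le1+\theta(x-1).
\]
Consequently $|p(x)|\le1+\theta\alpha$ whenever $|x|\le1+\alpha$ and $0\le\alpha\le1$.

Put $v^n=u^n-\rho^n$. By \eqref{eq:step},
\[
v^{n+1}=T\big(p(v^n)+\tau\xi^n\big),\qquad\xi^n=f(v^n)-f(u^n)-\bar r^n .
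\]
By Lemma \ref{lem:res} there is a constant $C_1$ such that
\[
\|\xi^n\|_\infty\le2C_1\delta,\qquad\|\rho^{n+1}\|_\infty\le C_1\delta,
\]
as long as $\|v^n\|_\infty\le2$ and $\|u^k\|_\infty\le3$ for all $k\le n$. Take $\delta_0=1/C_1$ and set $\alpha_n=\theta^n\alpha_0+(1-\theta^n)C_1\delta\in[0,1]$.

We prove by induction that $\|v^n\|_\infty\le1+\alpha_n$ and $\|u^n\|_\infty\le1+\alpha_n+C_1\delta\le3$. This is true for $n=0$. If it is true up to $n$, then
\[
\|v^{n+1}\|_\infty\le1+\theta\alpha_n+2\tau C_1\delta=1+\alpha_{n+1},
\]
and adding $\rho^{n+1}$ gives the bound for $u^{n+1}$.
\end{proof}

\begin{remark}
Let $u^0=\cL_Nu_0$ and $\|u^0\|_\infty\le1+\alpha_0$, as in \cite[Theorem 3.2]{WY}. By Lemma \ref{lem:start}(a), the overshoot is $O(\Lambda_N(\eta+N^{-s}))$. On $\Sp^2$ this is $O(\eta+N^{-s})$ for $s>1$. The bound in \cite{WY} is $O(\eta N^{s_0}+N^{2-s})$ for $s>2$, with $s_0>1$.
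\end{remark}

\subsection{The case of $1/2<\tau<2$}

For $\tau\ge1/2$, let
\[
M(\tau)=\max_{x\ge0}p(x)=\Big(\frac{4(1+\tau)^3}{27\tau}\Big)^{1/2}.
\]
The maximum is attained at $\sqrt{(1+\tau)/(3\tau)}\le1$, and $M$ increases from $M(1/2)=1$. We put $M(\tau)=1$ for $\tau<1/2$. The invariant intervals in the next theorem are those found by Li \cite{Li}.

\begin{theorem}[$L^\infty$ stability for $1/2<\tau<2$]\label{thm:large}
Let $1/2<\tau<2$ and $M(\tau)<R'\le R<\sqrt{1+2/\tau}$. There is $\delta_0>0$ such that, if $\delta\le\delta_0$ and $\|u^0\|_\infty\le R$, then $\|u^n\|_\infty\le R$ for all $n$, and $\|u^n\|_\infty\le R'$ for all large $n$. The number $\delta_0$ depends only on $d,\nu,s,B$ and on lower bounds for $R'-M(\tau)$ and $\sqrt{1+2/\tau}-R$.
\end{theorem}

\begin{proof}
There is $\zeta>0$, depending only on these two lower bounds, such that
\[
\max_{|x|\le t}|p(x)|\le\max\{M(\tau),\,\tau t^3-(1+\tau)t\}\le t-2\zeta\qquad(R'\le t\le R).
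\]
Choose $\delta_0$ so that $C\delta_0\le\zeta$ in \eqref{eq:onestep}. Since $R<3$, induction gives $\|u^{n+1}\|_\infty\le\max\{R',\|u^n\|_\infty\}-\zeta$ for all $n$. Both assertions follow.
\end{proof}

\subsection{The conditions on the quadrature}

\begin{corollary}\label{cor:main}
Consider a sequence of rules with $\eta<1$, and let $\|u_0\|_\infty\le1$. Assume one of the following.
\begin{itemize}
\item[{\rm(H)}] $u^0=\cL_Nu_0$, $u_0\in H^s$ with $s>(d-1)/2$, and $\eta N^{(d-2)/2}\to0$.
\item[{\rm(F)}] $u^0$ is the filtered start, $u_0\in C^s$ with $s>\max\{0,(d-5)/2\}$, the rules are convergent, and $\eta N^{(d-6)/2}\to0$. The last condition is automatic for $d\le5$.
\end{itemize}
Then $\delta\to0$ and $\|u^0-u_0\|_\infty\to0$. Hence Theorems \ref{thm:max} and \ref{thm:large}, and Theorems \ref{thm:energy} and \ref{thm:long} below, apply for all large $N$. In particular,
\begin{equation}\label{eq:EMP}
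\limsup_{N\to\infty}\ \sup_{0<\tau\le1/2}\ \sup_{n\ge0}\|u^n\|_\infty\le1 .
\end{equation}
\end{corollary}

\begin{proof}
Under (H), use Lemma \ref{lem:start}(a) and $\Lambda_N\le CN^{(d-2)/2}$. Under (F), convergence of the rules gives $L\to\infty$, so $u^0\to u_0$ uniformly by Lemma \ref{lem:start}(b). If $d\ge6$, the choice $J=N$ shows that $\delta\to0$. If $d\le5$, then $\limsup_N\delta\le\Lambda_J(J^{-s}+J^{-2})$ for each fixed $J$, and we let $J\to\infty$.
\end{proof}

\begin{remark}
On $\Sp^2$, condition (F) admits every H\"older continuous $u_0$. It is met by $m=O(N^2)$ equal area points with equal weights, by the MZ inequalities in \cite{FHJU,FM}. For random points, the sufficient number quoted in Motivation I drops from more than $N^4$ to $O(N^2\log N)$.
\end{remark}

\section{Refined results without quadrature exactness}\label{sec:energy}

The discrete energy that belongs to \eqref{eq:scheme} is
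\begin{equation}\label{eq:Em}
\cE_m(u)=\frac{\nu^2}{2}\|\nabla u\|_2^2+\sum_{j=1}^mw_jF(u(x_j)),\qquad u\in\PP_N .
\end{equation}
Indeed, its $L^2$ gradient on $\PP_N$ is $-\nu^2\Delta u+\cL_Nf(u)$. If the rule is exact to degree $2N$, then $\cE_m$ is the discrete energy of \cite{WY}. If it is exact to degree $4N$, then $\cE_m=\cE$. The functional in \cite{WY} samples the gradient term as well, so its growth in their experiments with inexact rules does not conflict with our results.

In this section constants may also depend on $\tau$. In Lemmas \ref{lem:id}, \ref{lem:small} and \ref{lem:lyap} we assume $\tau\le1$, $\delta\le1$ and $\sup_k\|u^k\|_\infty\le3$. We write
\[
z=u^{n+1}-u^n,\qquad Q(a,b)=3a^2+2ab+b^2 .
\]

\subsection{Energy estimates}

The identity in the first lemma is the usual one for implicit-explicit schemes, and we claim no novelty for it.\footnote{MZ stability of quadrature-based Galerkin schemes is also the subject of the note \cite{WuGal}, which was not available to us.}

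\begin{lemma}\label{lem:id}
We have
\begin{gather}
\cE_m(u^{n+1})-\cE_m(u^n)=-\frac1\tau\|z\|_2^2-\frac{\nu^2}2\|\nabla z\|_2^2+\frac14\int\big(Q(u^n,u^{n+1})-2\big)z^2\dd\mu,\label{eq:id}\\
\int z^2\dd\mu\le\|z\|_2^2+C\sqrt\delta\,\|z\|_{H^1}^2,\label{eq:zmu}\\
|\cE_m(u^n)-\cE(u^n)|+|\cE_m(u^{n+1})-\cE(Tp(u^n))|\le C\sqrt\delta .\label{eq:Eclose}
\end{gather}
\end{lemma}

\begin{proof}
For \eqref{eq:id}, test \eqref{eq:scheme} with $z$ and use
\[
F(b)-F(a)-f(a)(b-a)=\tfrac14(Q(a,b)-2)(b-a)^2 .
\]
For \eqref{eq:zmu}, let $J$ attain the minimum in \eqref{eq:delta} and split $z=\cP_Jz+(z-\cP_Jz)$. By \eqref{eq:MZ} and \eqref{eq:L2},
\[
\Big|\int z^2\dd(\mu-\omega)\Big|\le\eta_J\|z\|_2^2+3\eta J^{-1}\|z\|_2\|\nabla z\|_2 .
\]
Here $\eta_J\le\delta$ and $\eta J^{-1}\le\sqrt\delta$.

For \eqref{eq:Eclose}, Lemma \ref{lem:res} gives $|\cE_m(u^k)-\cE(u^k)|\le C\delta$ for all $k$. Put $b=Tp(u^n)$ and $y=b-u^{n+1}=\tau Tr^n$. Then $\|y\|_\infty\le C\delta$, and $\|r^n\|_2\le C$ by \eqref{eq:L2}. Hence
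\[
\nu^2\|\nabla y\|_2^2\le\langle r^n,y\rangle\le C\delta,\qquad\tau\nu^2\|\nabla b\|_2^2\le\langle p(u^n),b\rangle\le C .
\]
Thus $|\cE(u^{n+1})-\cE(b)|\le C\sqrt\delta$.
\end{proof}

The bound $Q\le6M(\tau)^2$ is what leads to the number $0.86$ in \cite{Li,WY}. To go further, we first look at the scalar map $p$. With $y=x^2-1$, a direct calculation gives (cf.\ \cite[proof of Theorem 2.2]{LW})
\begin{equation}\label{eq:scalar}
4\big(F(x)-F(p(x))\big)=\big(x^2-p(x)^2\big)\,y\,q_\tau(y),\qquad q_\tau(y)=2-2\tau-\tau(2-\tau)y+\tau^2y^2 .
\end{equation}
For $1/2\le\tau\le1$ and $0\le y\le0.21$, the quantity $q_\tau(y)$ is strictly decreasing in each variable. On the same range of $\tau$, $M(\tau)^2-1$ increases from $0$ to $5/27$. Therefore
\begin{equation}\label{eq:taustar}
\tau\longmapsto q_\tau\Big(\frac{4(1+\tau)^3}{27\tau}-1\Big)
\end{equation}
decreases strictly on $[1/2,1]$ from $1$ to a negative value. We define $\tau_*$ as its zero. Substitution shows that $0.9357<\tau_*<0.9358$.

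The next lemma shows that diffusion creates no further obstruction.

\begin{lemma}[Energy inequality for the time discretization]\label{lem:key}
Let $0.85\le\tau\le1$ and $I=[-1.1,1.1]$. There is an even Lipschitz function $W:I\to[0,\infty)$ with the following properties.

{\rm(a)} $W=0$ on $[-1,1]$. If $\tau<1$, then $W=0$ on $[-R,R]$ for some $R>1$. If $\tau<\tau_*$, this holds for some $R>M(\tau)$.

{\rm(b)} For every $\gamma>0$ there is $c>0$ such that, if $u:\Sp^{d-1}\to I$ is smooth, $v=Tp(u)$ and $\|v-u\|_2\ge\gamma$, then
\[
\cE(v)+\int W(v)\dd\omega\le\cE(u)+\int W(u)\dd\omega-c .
\]
\end{lemma}

\begin{proof}
Note that $|v|\le M(1)<1.1$. Define
\[
D(a,b)=F(b)-F(a)-\frac1\tau(b-a)(b-p(a))=\frac14(b-a)^2\Big(Q(a,b)-2-\frac4\tau\Big).
\]
Since $\tau\le1$, we have $D(a,b)<0$ if $a\ne b$ and $Q(a,b)<6$. Testing $v-p(u)=\tau\nu^2\Delta v$ with $v-u$ gives
\begin{equation}\label{eq:semi}
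\cE(v)-\cE(u)=\int D(u,v)\dd\omega-\frac{\nu^2}2\|\nabla(v-u)\|_2^2 .
\end{equation}

\emph{Step 1: Two test functions.} For $1<x\le1.1$, write $\hat x=p(x)$, $y=x^2-1\le0.21$ and $\lambda=2\tau-1\in[0.7,1]$. The map $x\mapsto\hat x$ is decreasing, with values in $[0.869,1)$. Hence $-p'(\hat x)=3\tau\hat x^2-1-\tau>0.07$. Also $\hat x^2=(1+y)(1-\tau y)^2\le1-\lambda y$. It follows that
\begin{gather}
Q(\hat x,x)\le4\hat x^2+2x^2\le6-(4\lambda-2)y<6,\label{eq:Qhat}\\
0<p'(x)p'(\hat x)\le(\lambda+3\tau y)\,\lambda(1-3\tau y)<1.\label{eq:pp}
\end{gather}
On $(1,1.1]$ define
\[
\psi(x)=x-p(\hat x)=\tau\big(f(x)+f(\hat x)\big),\qquad\phi(x)=\frac{(x-\hat x)(1+2/\tau-3\hat x^2)}{-p'(\hat x)} .
\]
Extend both to odd functions on $I$ that vanish on $[-1,1]$. They are Lipschitz and piecewise smooth, and they are positive on $(1,1.1]$. By \eqref{eq:pp}, $0\le\psi'\le1$. Moreover $\phi'\ge0$, because the two factors of the numerator are positive and increasing, while the denominator is positive and decreasing.

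For a parameter $\kappa\in(0,1)$, let $W$ be even, zero on $[-1,1]$, and given on $(1,1.1]$ by
\[
W(x)=\big(F(\hat x)-F(x)+\kappa\,\phi(x)\psi(x)\big)_+ .
\]
Suppose that $1<R\le1.1$ and $q_\tau(R^2-1)>0$. On $(1,R]$, \eqref{eq:scalar} gives $F(x)-F(\hat x)\ge cy^2$, whereas $\phi\psi\le Cy^2$. So $W=0$ on $[-R,R]$ if $\kappa$ is small. Such an $R$ exists if $\tau<1$, and it can be taken larger than $M(\tau)$ if $\tau<\tau_*$. This proves (a). For $\tau=1$ we take $\kappa=1/2$.

\emph{Step 2: Two tangent inequalities.} We first show that
\begin{equation}\label{eq:A}
D(a,b)<W(a)+\tau^{-1}\psi(a)(b-p(a))\qquad(1<a\le1.1,\ -1.1\le b\le a).
\end{equation}
The functions $D(a,\cdot)$ and $D(\hat a,\cdot)$ differ by an affine function, and the second vanishes to second order at $\hat a$. Since $\partial_bD(a,\hat a)=f(a)+f(\hat a)$, we get
\[
D(a,b)=F(\hat a)-F(a)+\tau^{-1}\psi(a)(b-\hat a)+D(\hat a,b).
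\]
The convex function $Q(\hat a,\cdot)$ is less than $6$ at $-1.1$ and, by \eqref{eq:Qhat}, at $a$. Thus $D(\hat a,b)\le0$. As $F(\hat a)-F(a)<W(a)$, \eqref{eq:A} follows.

Next we show that
\begin{equation}\label{eq:B}
D(a,b)<-W(b)+\phi(b)(b-p(a))\qquad(1<b\le1.1,\ 0\le a\le b).
\end{equation}
Fix $b$ and let $\Theta(a)=D(a,b)-\phi(b)(b-p(a))$. Then
\[
\Theta'(a)=(b-a)(1+2/\tau-3a^2)+\phi(b)p'(a),
\]
and $\Theta'(\hat b)=0$ by the choice of $\phi$. Each of the two terms is at least its value at $\hat b$ when $0\le a\le\hat b$, and at most that value when $\hat b\le a\le b$. Hence
\[
\Theta(a)\le\Theta(\hat b)=D(\hat b,b)-\phi(b)\psi(b).
\]
Now $D(\hat b,b)\le0$ by \eqref{eq:Qhat}, and also
\[
D(\hat b,b)=F(b)-F(\hat b)-\tau^{-1}(b-\hat b)\psi(b)\le F(b)-F(\hat b).
\]
So $\Theta(a)\le-(F(\hat b)-F(b))_+-\phi(b)\psi(b)<-W(b)$, which is \eqref{eq:B}.

\emph{Step 3: A pointwise inequality.} We claim that the continuous function
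\[
S(a,b)=W(a)-W(b)+\big(\tau^{-1}\psi(a)+\phi(b)\big)(b-p(a))-D(a,b)
\]
is positive at all points of $I^2$ with $a\ne b$. Since $S(-a,-b)=S(a,b)$, we may assume $a\ge0$, so that $p(a)\ge0$.

If $b>1$ and $b>a$, the claim follows from \eqref{eq:B}, because $\psi(a)(b-p(a))\ge0$. In all other cases,
\begin{equation}\label{eq:C}
W(b)\le\phi(b)(b-p(a)).
\end{equation}
Indeed, both sides vanish if $|b|\le1$. If $|b|>1$, then \eqref{eq:B} on the diagonal gives $W(b)\le\phi(|b|)(|b|-p(|b|))$. This implies \eqref{eq:C} for $1<b<a$, where $p(a)\le p(b)$. It also implies \eqref{eq:C} for $b<-1$, where the right side of \eqref{eq:C} equals $\phi(|b|)(|b|+p(a))$.

If $a>1$, we conclude by adding \eqref{eq:A} and \eqref{eq:C}. If $a\le1$, then $-1.1\le b\le1$ and $b\ne a$, so $Q(a,b)<6$. In that case \eqref{eq:C} gives $S(a,b)\ge-D(a,b)>0$.

\emph{Step 4: Integration.} Using $v-p(u)=\tau\nu^2\Delta v$ and integrating by parts, we find
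\begin{align*}
\int\big(\tau^{-1}\psi(u)+\phi(v)\big)(v-p(u))\dd\omega
&=-\nu^2\int\big(\psi'(u)\nabla u\cdot\nabla v+\tau\phi'(v)|\nabla v|^2\big)\dd\omega\\
&\le\frac{\nu^2}4\|\nabla(v-u)\|_2^2 .
\end{align*}
The inequality holds because $0\le\psi'\le1$, $\phi'\ge0$ and $-4\nabla u\cdot\nabla v\le|\nabla(v-u)|^2$. With \eqref{eq:semi} this gives
\[
\cE(v)+\int W(v)\dd\omega\le\cE(u)+\int W(u)\dd\omega-\int S(u,v)\dd\omega .
\]
By Step 3 and compactness, $(a-b)^2\le\gamma^2/(2\omega(\Sp^{d-1}))+C_\gamma S(a,b)$ on $I^2$. Hence $\int S(u,v)\dd\omega\ge\gamma^2/(2C_\gamma)$, which proves (b).
\end{proof}

When $z$ is not small, the gain in Lemma \ref{lem:key} absorbs the error in \eqref{eq:Eclose}. When $z$ is small, the solution is almost stationary, and we use the following lemma instead.

\begin{lemma}[Small increments]\label{lem:small}
Let $\epsilon_n=\|z\|_2^{2/d}+\delta$ and $v=Tp(u^{n+1})$. Then
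\begin{equation}\label{eq:near}
\|v-u^{n+1}\|_\infty+\|\nu^2\Delta v-f(v)\|_\infty\le C\epsilon_n,\qquad\|u^{n+1}\|_\infty\le1+C\epsilon_n .
\end{equation}
Moreover, with $k_n=\frac12(3\|u^{n+1}\|_\infty^2-1)_+$,
\begin{equation}\label{eq:smallE}
\cE_m(u^{n+1})-\cE_m(u^n)\le-\Big(\frac1\tau-k_n\Big)\|z\|_2^2-\frac{\nu^2}2\|\nabla z\|_2^2+C(\epsilon_n+\sqrt\delta)\|z\|_{H^1}^2 .
\end{equation}
\end{lemma}

\begin{proof}
The operator $T$ is bounded from $L^d$ to $W^{2,d}\subset L^\infty$, and $\|z\|_d\le C\|z\|_2^{2/d}$. By \eqref{eq:onestep},
\[
\|v-u^{n+1}\|_\infty\le\|T(p(u^{n+1})-p(u^n))\|_\infty+C\delta\le C\epsilon_n .
\]
Also $\tau(\nu^2\Delta v-f(v))=p(v)-p(u^{n+1})$, which proves the first bound in \eqref{eq:near}. At a maximum point of $v$ we have $\Delta v\le0$, so $f(\max v)\le C\epsilon_n$ and $\max v\le1+C\epsilon_n$. The same holds for $-v$, and the second bound follows.

For \eqref{eq:smallE}, insert $\frac14(Q(u^n,u^{n+1})-2)\le k_n+C|z|$ into \eqref{eq:id} and use \eqref{eq:zmu}. The cubic term is controlled by Lemma \ref{lem:quad}(b) and the H\"older and Sobolev inequalities:
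\[
\int|z|^3\dd\mu\le C\|z\|_3^3\le C\|z\|_d\,\|z\|_{2d/(d-1)}^2\le C\epsilon_n\|z\|_{H^1}^2 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:lyap}
Let $0.85\le\tau\le1$ and $\cH_m(u)=\cE_m(u)+\int W(u)\dd\omega$. For each $\gamma>0$ there are $c,\delta_0>0$ such that
\begin{equation}\label{eq:lyap}
\cH_m(u^{n+1})\le\cH_m(u^n)-c\|z\|_2^2
\end{equation}
whenever $\delta\le\delta_0$, $\|z\|_2\ge\gamma$ and $\|u^n\|_\infty,\|u^{n+1}\|_\infty\le1.1$. If $\tau<1$, the same is true with $\gamma=0$.
\end{lemma}

\begin{proof}
If $\|z\|_2\ge\gamma$ and $\delta$ is small, then $\|Tp(u^n)-u^n\|_2\ge\gamma/2$ by \eqref{eq:onestep}. Lemma \ref{lem:key}(b), \eqref{eq:Eclose}, \eqref{eq:onestep} and the Lipschitz continuity of $W$ give
\[
\cH_m(u^{n+1})-\cH_m(u^n)\le-c+C\sqrt\delta .
\]
Since $\|z\|_2\le C$, this implies \eqref{eq:lyap} for small $\delta$.

Now let $\tau<1$. Choose $\gamma$ and $\delta_0$ small, and suppose that $\|z\|_2<\gamma$. By \eqref{eq:near} and Lemma \ref{lem:key}(a), $W(u^{n+1})=0$ and $k_n\le1+C\epsilon_n$. As $1/\tau>1$, the right side of \eqref{eq:smallE} is at most $-c\|z\|_2^2$. Since $W(u^n)\ge0$, we obtain \eqref{eq:lyap}. The first part, with this $\gamma$, covers the remaining steps.
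\end{proof}

\subsection{Energy stability for $0<\tau<\tau_*$}

\begin{theorem}[Energy stability]\label{thm:energy}
Let $0<\tau<\tau_*=0.9357\ldots$. There are $R>M(\tau)$ and $c,\delta_0>0$ such that, if $\|u^0\|_\infty\le R$ and $\delta\le\delta_0$, then
\begin{equation}\label{eq:decay}
\cE_m(u^{n+1})\le\cE_m(u^n)-c\|u^{n+1}-u^n\|_2^2
\end{equation}
for all $n\ge0$. For $\tau\le1/2$, the three constants do not depend on $\tau$.
\end{theorem}

\begin{proof}
If $\tau\le1/2$, take $R=5/4$. For small $\delta$, Theorem \ref{thm:max} gives $\|u^n\|_\infty^2\le1.6$, so that $\frac14(Q-2)\le1.9\le1/\tau-0.1$. Then \eqref{eq:decay} follows from \eqref{eq:id} and \eqref{eq:zmu}, whose constant is absolute.

If $1/2<\tau<0.85$, take $R^2=1.11$, which exceeds $M(0.85)^2=1.1035\ldots$. Theorem \ref{thm:large} gives $\|u^n\|_\infty\le R$, so that $\frac14(Q-2)\le1.165<1/0.85$. We conclude as before.

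If $0.85\le\tau<\tau_*$, take $R\in(M(\tau),1.1]$ from Lemma \ref{lem:key}(a). By Theorem \ref{thm:large}, $\|u^n\|_\infty\le R$ for all $n$. Hence $\cH_m(u^n)=\cE_m(u^n)$, and Lemma \ref{lem:lyap} applies.
\end{proof}

\subsection{A long-time maximum principle for $0<\tau\le1$}

\begin{theorem}[Long-time maximum principle]\label{thm:long}
Let $\|u^0\|_\infty\le3/2$.

{\rm(a)} Let $0<\tau<1$. There are $\delta_0,C>0$ such that, if $\delta\le\delta_0$, then $u^n$ converges to some $u^\infty\in\PP_N$ with
\[
\nu^2\Delta u^\infty=\cL_Nf(u^\infty),\qquad\|u^\infty\|_\infty\le1+C\delta .
\]

{\rm(b)} Let $\tau=1$. For every $\epsilon>0$ there is $\delta_0>0$ such that $\limsup_{n\to\infty}\|u^n\|_\infty\le1+\epsilon$ if $\delta\le\delta_0$.
\end{theorem}

\begin{proof}
For small $\delta$, Theorems \ref{thm:max} and \ref{thm:large} give $\|u^n\|_\infty\le3$ for all $n$. For large $n$ they give $\|u^n\|_\infty^2\le1.11$ if $\tau<0.85$, and $\|u^n\|_\infty\le1.1$ if $0.85\le\tau\le1$. We consider only such $n$.

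(a) If $\tau<0.85$, then \eqref{eq:decay} holds by the preceding proof. If $\tau\ge0.85$, Lemma \ref{lem:lyap} and $\cH_m\ge0$ show that $u^{n+1}-u^n\to0$. By \eqref{eq:near}, $W(u^n)=0$ for large $n$, and again \eqref{eq:decay} holds.

We now use the {\L}ojasiewicz argument in the following form \cite[Theorem 3.2]{AMA}. Let $\Phi$ be analytic on a Euclidean space and let $(x_n)$ be bounded. Suppose that, for large $n$,
\[
\Phi(x_n)-\Phi(x_{n+1})\ge c\,|\nabla\Phi(x_n)|\,|x_{n+1}-x_n|,
\]
and that $\Phi(x_{n+1})=\Phi(x_n)$ implies $x_{n+1}=x_n$. Then $(x_n)$ converges.

Here $\cE_m$ is a polynomial on $\PP_N$, and its gradient at $u^n$ is $-(\tau^{-1}-\nu^2\Delta)z$. So \eqref{eq:decay} gives both hypotheses, with a constant that may depend on $N$. Thus $u^n$ converges. Passing to the limit in \eqref{eq:scheme} and \eqref{eq:near} proves (a).

(b) Let $\epsilon<1$. There is $c_0\in(0,1/2)$ such that every smooth $v$ with
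\[
\|\nu^2\Delta v-f(v)\|_\infty\le c_0,\qquad\|v\|_\infty\ge1-2c_0
\]
is uniformly within $\epsilon$ of one of the constants $\pm1$. To see this, take a sequence of counterexamples with $c_0\to0$. Their uniform norms tend to $1$, by the argument at a maximum point used above. By elliptic regularity, a subsequence converges uniformly to a solution of $\nu^2\Delta v=f(v)$ with $\|v\|_\infty=1$. The strong maximum principle forces $v\equiv\pm1$, a contradiction.

Choose $\gamma$, and then $\delta_0$, small in terms of $\epsilon$ and $c_0$. We claim that every step satisfies either \eqref{eq:lyap} or
\begin{equation}\label{eq:low}
\cH_m(u^{n+1})\le C\epsilon,
\end{equation}
with $C$ independent of $\epsilon$. If $\|z\|_2\ge\gamma$, use Lemma \ref{lem:lyap}. If $\|z\|_2<\gamma$ and $\|u^{n+1}\|_\infty\le1-c_0$, then $W(u^{n+1})=0$ and $k_n\le1-c_0$, so \eqref{eq:smallE} gives \eqref{eq:lyap}. In the remaining case, \eqref{eq:near} and the choice of $c_0$ show that $u^{n+1}$ is within $2\epsilon$ of $1$ or of $-1$. Testing \eqref{eq:scheme} with $u^{n+1}$ then gives
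\[
\nu^2\|\nabla u^{n+1}\|_2^2\le C\big(\|z\|_2+\|f(u^{n+1})\|_\infty\big)\le C\epsilon,
\]
and \eqref{eq:low} follows.

If \eqref{eq:low} never occurs, then $u^{n+1}-u^n\to0$, and \eqref{eq:near} gives $\limsup_n\|u^n\|_\infty\le1+C\delta$. If it occurs once, then by the claim it holds at all later steps. For those steps, $\int F(u^n)\dd\omega\le C\epsilon$ by Lemma \ref{lem:res}. Since $|p|\le1+C\sqrt F$ on $[-3,3]$, \eqref{eq:onestep} and the boundedness of $T:L^d\to L^\infty$ give $\|u^{n+1}\|_\infty\le1+C\epsilon^{1/d}$. As $\epsilon$ was arbitrary, (b) is proved.
\end{proof}

\section{Examples showing optimality}\label{sec:sharp}

Our first examples are rules that are exact to a high degree and whose remaining error is concentrated by $\cP_N$ at one point.

\begin{theorem}[Optimality of the conditions on $\eta$]\label{thm:sharpeta}
Let $(\bar\eta_N)$ be a sequence in $(0,1)$. Suppose that either

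{\rm(a)} $u^0=\cL_Nu_0$ and $\bar\eta_NN^{(d-2)/2}\not\to0$, or

{\rm(b)} $u^0$ is the filtered start and $\bar\eta_NN^{(d-6)/2}\not\to0$.

\noindent Then \eqref{eq:EMP} fails for some constant $u_0\in(0,1]$ and some convergent sequence of positive rules that are exact on $\PP_{2N/3}$ and satisfy $\eta\le\bar\eta_N$. In case {\rm(b)} we have $u^0=u_0$, so the failure is caused by the time stepping alone.
\end{theorem}

\begin{proof}
By \eqref{eq:leb}, there is a continuous $g$ with $\|g\|_\infty\le1$ and $\|\cP_Ng\|_\infty\ge cN^{(d-2)/2}$. Put $\sigma=\pm c_1(g-\cV_{2N/3}g)$, with a small constant $c_1$ and a sign to be chosen. Then
\[
\|\sigma\|_\infty\le1,\qquad\sigma\perp\PP_{2N/3},\qquad\|\cP_N\sigma\|_\infty\ge cN^{(d-2)/2}\quad\text{for large }N .
\]
By Tchakaloff's theorem \cite{Put}, a compactly supported positive measure has the same moments, up to any given degree, as some positive quadrature rule with nodes in its support. Let $\mu$ be such a rule for $(1+\bar\eta_N\sigma)\omega$ and degree $2N$. Then $\eta\le\bar\eta_N$, and $\mu$ is exact on $\PP_{2N/3}$. By positivity and the density of polynomials, these rules are convergent. Moreover,
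\[
\cL_N1=1+\bar\eta_N\cP_N\sigma .
\]

(a) For $u_0=1$ and the right sign, $\max u^0\ge1+c\bar\eta_NN^{(d-2)/2}$.

(b) Let $\tau=1/2$ and $u_0=1-t$ with $0<t\le1/2$. Since $V_L(x,\cdot)\in\PP_{2N/3}$, we have $u^0=u_0$. Therefore
\[
u^1=p(1-t)+\tfrac12|f(1-t)|\,\bar\eta_N\,T\cP_N\sigma .
\]
Bernstein's inequality gives
\[
\|\cP_N\sigma\|_\infty=\|(I-\tfrac12\nu^2\Delta)T\cP_N\sigma\|_\infty\le CN^2\|T\cP_N\sigma\|_\infty .
\]
Also $p(1-t)\ge1-\frac32t^2$ and $|f(1-t)|\ge\frac34t$. With the right sign,
\[
\max u^1\ge1-\tfrac32t^2+ct\,\bar\eta_NN^{(d-6)/2}.
\]
For a small fixed $t$, the upper limit of the right side exceeds $1$.
\end{proof}

The limits on the time step are already forced by constant solutions.

\begin{theorem}[Optimality of the conditions on $\tau$]\label{thm:sharptau}
Let $N\ge2$, let the rule be exact to degree $4N$, and use either start.

{\rm(a)} If $\tau>\tau_*$, there is a constant $u_0\in(0,1)$ with $\cE_m(u^2)>\cE_m(u^1)$.

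{\rm(b)} If $\tau>1$, there is a constant $u_0\in(0,1)$ with $\limsup_n\|u^n\|_\infty>1$.

\noindent In both cases the sequence $(u^n)$ depends only on $\tau$.
\end{theorem}

\begin{proof}
For constant data, $u^0=u_0$ and $u^{n+1}=p(u^n)$.

(a) Every $x\in(1,M(\tau)]$ equals $p(u_0)$ for some $u_0\in(0,1)$. So it suffices to find such an $x$ with $F(p(x))>F(x)$. If $\tau\le1$, take $x=M(\tau)$ and use \eqref{eq:scalar} and \eqref{eq:taustar}. If $\tau>1$, then $|p'(1)|>1$, and any $x$ close to $1$ will do.

(b) The function $x-p(p(x))$ vanishes at $1$, where its derivative is $1-(2\tau-1)^2<0$. It is positive at the zero $\sqrt{1+1/\tau}$ of $p$. Hence it vanishes at some $x$ strictly between these points. Then $u_0=p(x)\in(0,1)$, and $u^n=x>1$ for all odd $n$.
\end{proof}

\section{Conclusions and discussions}\label{sec:concl}

Table \ref{tab} compares our results with those of \cite{WY}. The hyperinterpolated starting value demands a smaller $\eta$ than the time stepping does, by a factor $N^2$. Once it is filtered, any convergent sequence of rules with $\eta<1$ can be used on $\Sp^2$, $\Sp^3$ and $\Sp^4$.

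\begin{table}[htbp]
\centering\footnotesize
\caption{Sufficient conditions and their optimality}\label{tab}
\medskip
\begin{tabular}{|l|c|c|c|}
\hline
Property & Wu and Yuan \cite{WY} & This paper & Optimality\\\hline
$L^\infty$ bounds, $u^0=\cL_Nu_0$ & $\eta=O(N^{-\varepsilon})$, $\varepsilon>(d-1)/2$ & $\eta N^{(d-2)/2}\to0$ & Thm.\ \ref{thm:sharpeta}(a)\\\hline
$L^\infty$ bounds, filtered start & not treated & $\eta N^{(d-6)/2}\to0$ & Thm.\ \ref{thm:sharpeta}(b)\\\hline
Energy decay & exactness $2N$, $\tau\le0.86$ & no exactness, $\tau<\tau_*$ & Thm.\ \ref{thm:sharptau}(a)\\\hline
Long-time bound $1+o(1)$ & $\tau\le1/2$ & $\tau\le1$ & Thm.\ \ref{thm:sharptau}(b)\\\hline
\end{tabular}
\end{table}

The conditions on $\eta$ are optimal as conditions on the MZ constant alone; a particular family of rules may do better. The failure in Theorem \ref{thm:sharpeta}(a) occurs at $n=0$, and weaker conditions may suffice if the first steps are disregarded. We have not decided the endpoint $\tau=\tau_*$ for the fully discrete scheme, and we do not claim that the smoothness assumptions on $u_0$ are minimal. As in \cite{Li,WY}, the admissible time steps are independent of $\nu$, but the required spatial resolution is not.

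Finally, the proof of Lemma \ref{lem:key} uses only integration by parts and the $L^\infty$ contractivity of $T$. For data with $|u_0|\le1$, the threshold $\tau_*$ for the time-discrete scheme is therefore the same on every closed Riemannian manifold, including the tori considered in \cite{Li}.

\begin{thebibliography}{99}\small

\bibitem{AMA} P.-A. Absil, R. Mahony, and B. Andrews, \emph{Convergence of the iterates of descent methods for analytic cost functions}, SIAM J. Optim., 16 (2005), pp.~531--547.

\bibitem{AC} S. M. Allen and J. W. Cahn, \emph{A microscopic theory for antiphase boundary motion and its application to antiphase domain coarsening}, Acta Metall., 27 (1979), pp.~1085--1095.

\bibitem{AW} C. An and H.-N. Wu, \emph{Bypassing the quadrature exactness assumption of hyperinterpolation on the sphere}, J. Complexity, 80 (2024), 101789.

\bibitem{DX} F. Dai and Y. Xu, \emph{Approximation Theory and Harmonic Analysis on Spheres and Balls}, Springer, New York, 2013.

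\bibitem{FHJU} F. Filbir, R. Hielscher, T. Jahn, and T. Ullrich, \emph{Marcinkiewicz--Zygmund inequalities for scattered and random data on the $q$-sphere}, arXiv:2303.00045.

\bibitem{FM} F. Filbir and H. N. Mhaskar, \emph{Marcinkiewicz--Zygmund measures on manifolds}, J. Complexity, 27 (2011), pp.~568--596.

\bibitem{HS} K. Hesse and I. H. Sloan, \emph{Hyperinterpolation on the sphere}, in Frontiers in Interpolation and Approximation, Chapman \& Hall/CRC, 2007, pp.~213--248.

\bibitem{LGM} Q. T. Le Gia and H. N. Mhaskar, \emph{Localized linear polynomial operators and quadrature formulas on the sphere}, SIAM J. Numer. Anal., 47 (2009), pp.~440--466.

\bibitem{Li} D. Li, \emph{Effective maximum principles for spectral methods}, Ann. Appl. Math., 37 (2021), pp.~131--290.

\bibitem{LW} P. Li and D. Wang, \emph{Asymptotic stability of many numerical schemes for phase-field modeling}, arXiv:2411.06943.

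\bibitem{Put} M. Putinar, \emph{A note on Tchakaloff's theorem}, Proc. Amer. Math. Soc., 125 (1997), pp.~2409--2414.

\bibitem{Sloan} I. H. Sloan, \emph{Polynomial interpolation and hyperinterpolation over general regions}, J. Approx. Theory, 83 (1995), pp.~238--254.

\bibitem{SW} I. H. Sloan and R. S. Womersley, \emph{Filtered hyperinterpolation: a constructive polynomial approximation on the sphere}, GEM Int. J. Geomath., 3 (2012), pp.~95--117.

\bibitem{TY} T. Tang and J. Yang, \emph{Implicit-explicit scheme for the Allen--Cahn equation preserves the maximum principle}, J. Comput. Math., 34 (2016), pp.~451--461.

\bibitem{WuMult} H.-N. Wu, \emph{Hyperinterpolation beyond exact cubature: a spectral multiplier approach}, arXiv:2605.17739.

\bibitem{WuGal} H.-N. Wu, \emph{Marcinkiewicz--Zygmund stability of quadrature-based Galerkin schemes}, Appl. Math. Lett., 182 (2026).

\bibitem{WuPos} H.-N. Wu, \emph{Positivity loss in bandlimited spectral reproduction on spheres}, arXiv:2609.02695.

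\bibitem{WY} H.-N. Wu and X. Yuan, \emph{Breaking quadrature exactness: A spectral method for the Allen--Cahn equation on spheres}, arXiv:2305.04820.

\end{thebibliography}
\end{document}
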